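# A SHORT PROOF OF THE LEARNING DICHOTOMY FOR RELATIVELY QUANTIFIED GENERALIZED FORMULAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulatov, Chen and Dalmau classified the finite bases whose relatively quantified formulas are polynomially learnable: they are the bases with a conservative generalized majority-minority polymorphism. We give a short, elementary proof of this classification. The learnable concepts are defined by polynomial equations of bounded degree modulo 2, so Gaussian elimination learns them. Every other basis defines a single ternary relation that simulates contact networks.

Our hardness assumption is that contact networks are not predictable, which follows from the intractability of RSA, quadratic residuosity or factoring Blum integers. The original statement assumes only some public key system secure against chosen ciphertext attack. We do not obtain that wording for all bases. We show that its original proof has a gap, and that our assumption is the weakest under which the classification holds.

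## 1. Introduction

Under standard cryptographic assumptions, the models of an unknown Boolean formula cannot be learned efficiently, even with membership queries [2]. One therefore asks which restrictions make formulas learnable. Schaefer's framework [21] poses the question systematically: fix a set of relations, called the *basis*, and allow only conjunctions of these relations, together with quantifiers.

Dalmau [13] answered the question for two-element domains, and Dalmau and Jeavons [14] related it to the *polymorphisms* of the basis. Bulatov, Chen and Dalmau [10] treated all finite domains, for formulas whose quantifiers may range over arbitrary subsets. Their criterion for learnability is a conservative *generalized majority-minority (GMM)* polymorphism. Their algorithm maintains a compact representation called a signature (see also [11]). Their hardness argument uses Post's classification of Boolean clones to reduce to [13].

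Later work dealt with conjunctive queries in general. Idziak et al. [18] extended compact representations to all bases with few subpowers. Chen and Valeriote [12] proved hardness when congruence modularity fails. These two results meet because of a deep theorem of Barto [5]. We know of no earlier complete hardness proof that avoids this theory, since the argument in [10] has a gap (see the appendix).

In this paper we prove both directions from first principles, by way of two facts.

- A relation preserved by a $k$-ary conservative GMM operation is the zero set of polynomials of degree less than $k$ over $\mathbb F_2$. The learner only has to maintain a linear span.
- A finite basis with no such polymorphism defines the relation "$x=1$ or $u=v$" on suitable two-element sets. This relation acts as an electrical switch.

We use neither compact representations, nor Post's classification, nor the Boolean dichotomy, nor any congruence theory. Apart from standard facts about the learning models, the only imported result is the cryptographic hardness of Boolean formulas.

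Several ingredients have antecedents. The first fact extends the Baker–Pixley argument [3]. It is related to the study of critical relations by Kearnes and Szendrei [20] and, most closely, to that of Bodirsky and Moorhead [8], who isolate linear equations modulo 2 in conservative Maltsev relations. Learning by spans is classical [17], and spans of low-degree polynomials have been used to sparsify constraints [19]. The main lemma behind the second fact is a conservative counterpart of the theorem of Barto and Bulín [6] on absorption, which builds on [4, 22]. Its conclusion has the form of the local criterion of Barto and Kazda [7]. The proofs in [4, 6, 22] pass to tree-shaped formulas, whereas ours is an induction on the sizes of the quantifier ranges.

## 2. Preliminaries

### 2.1. Formulas

Throughout, $A$ is a finite set, $\Gamma$ is a finite set of relations on $A$, and $[n]=\{1,\dots,n\}$. We write $\mathrm{pr}_I$ for projection onto a set $I$ of coordinates.

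**Definition 1** ([10])**.** The class $\forall\exists_{\mathrm r}$-Form$(\Gamma)$ is generated from the atoms $R(y_1,\dots,y_j)$, $R\in\Gamma$, by conjunction and by the quantifiers $\exists(x\in B)$ and $\forall(x\in B)$, where $B\subseteq A$. Its subclass $\exists_{\mathrm r}$-Form$(\Gamma)$ has no universal quantifiers.

A formula represents the set of its satisfying assignments. Free variables range over all of $A$, and equality is not built in.

### 2.2. Learning Preliminaries

In exact learning with (improper) equivalence queries [1], the learner proposes polynomially evaluable hypotheses. It receives a counterexample to each one until a hypothesis equals the target.

In prediction with membership queries [2], the learner sees labelled examples from an unknown distribution and may query points of its choice. It must then label a fresh example with error probability at most $\epsilon$. We call a class *predictable* if this can be done in time polynomial in $1/\epsilon$, the length of the examples and the size of the target. Polynomial exact learnability implies predictability [1].

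We use reductions in the style of [2]. A class $C$ *reduces* to a class $D$ if each $c\in C$ has a polynomially larger counterpart $c'\in D$ such that:

- $c(x)=c'(e(x))$ for a polynomial-time map $e$ that does not depend on $c$;
- one polynomial-time procedure answers all membership queries to $c'$ using membership queries to $c$.

If $D$ is predictable, then so is $C$, by simulation. Complementing all concepts does not affect predictability, and we allow it in reductions.

A *contact network* is an undirected multigraph with two distinct terminals, whose edges are labelled by Boolean literals. It accepts an assignment if the edges with true labels connect the terminals. It is *monotone* if no label is negated. Our hardness assumption is:

> **(N)** Contact networks are not predictable.

Series and parallel connection implement $\wedge$ and $\vee$, so every Boolean formula has an equivalent network of linear size. Hence (N) follows from each of the assumptions in the next theorem.

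**Theorem 1** ([2])**.** *If deciding quadratic residuosity modulo a composite, inverting RSA encryption, or factoring Blum integers is intractable, then Boolean formulas are not predictable.*

### 2.3. Polymorphisms

An operation *preserves* a relation if applying it coordinatewise to tuples of the relation always gives a tuple of the relation. It is a *polymorphism* of $\Gamma$ if it preserves every member of $\Gamma$. It is *conservative* if its value is always one of its arguments.

Let $\mathcal C$ be the set of conservative polymorphisms of $\Gamma$. It contains the projections and is closed under composition. We call a relation *invariant* if every member of $\mathcal C$ preserves it.

Unary relations are invariant, and invariance is kept under conjunction and existential quantification. A formula $\forall(x\in B)\Phi$ is equivalent to the conjunction of the formulas $\exists(x\in\{b\})\Phi$ for $b\in B$. So every formula of $\forall\exists_{\mathrm r}$-Form$(\Gamma)$ represents an invariant relation.

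A *system* consists of finitely many variables, each with a *list* of allowed values, and finitely many *constraints*, which are invariant relations applied to variables. Its solutions form an invariant relation.

The standard *indicator system* $I_m$ (see [16]) has the columns $w\in A^m$ as its variables. The list of $w$ is the set of its entries. There is a constraint $R(w_1,\dots,w_j)$ whenever $R\in\Gamma$ contains every row of the matrix $(w_1,\dots,w_j)$. By definition, the solutions of $I_m$ are exactly the $m$-ary members of $\mathcal C$.

## 3. Main Result

**Definition 2** ([10])**.** An operation $f$ of odd arity $k\ge3$ is a *GMM operation* if every pair $\{a,b\}\subseteq A$ is of one of two kinds. On a *majority pair*,
$$f(x,y,\dots,y)=f(y,x,\dots,y)=\dots=f(y,\dots,y,x)=y\qquad\text{for all }x,y\in\{a,b\}.$$
On a *minority pair*, all these values are $x$ instead.

**Theorem 2.** *Let $\Gamma$ be a finite set of relations on a finite set $A$.*

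1. *If $\Gamma$ has a conservative GMM polymorphism, then $\forall\exists_{\mathrm r}$-Form$(\Gamma)$ is polynomially exactly learnable with improper equivalence queries.*
2. *Otherwise, contact networks reduce to $\exists_{\mathrm r}$-Form$(\Gamma)$.*

Both parts are unconditional. Together they give the classification.

**Corollary 1.** *Assume* (N). *Then $\forall\exists_{\mathrm r}$-Form$(\Gamma)$ is polynomially exactly learnable with improper equivalence queries if and only if $\Gamma$ has a conservative GMM polymorphism. If it has none, then even $\exists_{\mathrm r}$-Form$(\Gamma)$ is not predictable.*

This is Theorem 3 of [10], except for the assumption. That theorem assumes the existence of a public key system secure against chosen ciphertext attack. From this generic assumption we prove hardness only for some bases, which include all those to which the argument of [10] applies.

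The appendix shows that the last sentence of Corollary 1 itself implies (N). Thus any assumption that yields the classification yields (N), and our proof then applies. In particular, the wording of [10] is equivalent to the purely cryptographic claim that the generic assumption implies (N). To our knowledge that claim is open.

Part 1 of Theorem 2 is proved in Section 4, and part 2 in Section 5.

## 4. Positive Learnability Results

Fix a conservative GMM polymorphism $f$ of arity $k$. We first describe the relations preserved by $f$, and then give the algorithm.

### 4.1. Polynomial equations

By a *polynomial* in $\mathbf t\in A^n$ we mean a polynomial over $\mathbb F_2$ in the bits $[t_i=c]$, for $i\in[n]$ and $c\in A$.

**Theorem 3.** *Let $f$ preserve $R\subseteq A^n$, and let $\mathbf a\in A^n\setminus R$. Then some polynomial of degree less than $k$ vanishes on $R$ but not at $\mathbf a$.*

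**Proof.** Choose a minimal set $I$ with $\mathrm{pr}_I\mathbf a\notin\mathrm{pr}_IR$. If $|I|<k$, take the polynomial $\prod_{i\in I}[t_i=a_i]$. Otherwise project onto $I$, so that we may assume $I=[n]$ and $n\ge k$.

In each coordinate $i$, write $0$ for $a_i$. Let $c^{(i)}$ be the tuple with $c$ in coordinate $i$ and $0$ elsewhere, and put
$$B_i=\{c: c^{(i)}\in R\}.$$
Then $0\notin B_i$, and $B_i\neq\emptyset$ by the minimality of $I$. Call a nonzero entry $c$ *major* or *minor* according as $\{0,c\}$ is a majority or a minority pair. Put $m(x,y,z)=f(x,y,\dots,y,z)$. Both $m(x,y,y)$ and $m(y,y,x)$ equal $x$ on minority pairs and $y$ on majority pairs.

First, all elements of the sets $B_i$ are minor. Suppose that $d\in B_j$ is major. A minor $c\in B_i$ with $i\ne j$ would give $\mathbf a=m(d^{(j)},c^{(i)},c^{(i)})\in R$. So every $B_i$ has a major element $d_i$. But then $\mathbf a=f(d_1^{(1)},\dots,d_k^{(k)})\in R$, a contradiction.

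Fix an element of $B_1$, call it $1$, and put $\mathbf e=1^{(1)}$. Let $w(\mathbf t)$ be the number of $i$ with $t_i\in B_i$.

*Claim. If $\mathbf t\in R$ and $t_1\in\{0,1\}$, then $w(\mathbf t)$ is odd.*

Give each coordinate $i\ge2$ cost $0$ if $t_i=0$, cost $1$ if $t_i\in B_i$, and cost $2$ otherwise. We use induction on the total cost. If it is $0$, then $\mathbf t=\mathbf e$. If $\mathbf t$ has major entries, then $m(\mathbf t,\mathbf e,\mathbf e)\in R$ is $\mathbf t$ with those entries replaced by $0$. This tuple is cheaper and has the same $w$.

So assume that all nonzero entries are minor, and that $t_i=c\ne0$ for some $i\ge2$. Choose $b\in B_i$, taking $b=c$ if $c\in B_i$. Define $\mathbf t'\in R$ by
$$\mathbf t'=m(\mathbf t,b^{(i)},\mathbf e)\ \text{ if }t_1=0,\qquad \mathbf t'=m(\mathbf t,\mathbf e,b^{(i)})\ \text{ if }t_1=1.$$
It arises from $\mathbf t$ by flipping the first entry and replacing the $i$th entry by some $d\in\{0,b,c\}$.

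Let $\mathbf p$ be whichever of $\mathbf t,\mathbf t'$ starts with $0$, and let $\mathbf q$ be the other. Then $m(\mathbf p,\mathbf q,\mathbf e)\in R$ is zero outside coordinate $i$, so
$$m(p_i,q_i,0)\in B_i .$$
Since $m(c,c,0)=0$, we have $d\ne c$. Since $m$ is conservative, $c$ or $d$ lies in $B_i$. Hence either $c\in B_i$ and $d=0$, or $c\notin B_i$ and $d\in B_i$. In both cases $\mathbf t'$ is cheaper than $\mathbf t$. Exactly two coordinates, $1$ and $i$, have changed their contribution to $w$, so $w(\mathbf t)\equiv w(\mathbf t')\pmod 2$. The claim follows.

The polynomial
$$\big([t_1=0]+[t_1=1]\big)\Big(1+\sum_{i\in[n]}\sum_{c\in B_i}[t_i=c]\Big)$$
therefore vanishes on $R$. It equals $1$ at $\mathbf a$ and has degree at most $2<k$. ∎

### 4.2. Polynomial equations are learnable with equivalence queries

Let $\nu(\mathbf t)$ be the vector of values at $\mathbf t$ of all monomials of degree less than $k$. Its length is $N\le(n|A|+1)^{k-1}$. A set $S\subseteq A^n$ represents the hypothesis
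$$H(S)=\{\mathbf t:\nu(\mathbf t)\text{ lies in the }\mathbb F_2\text{-span of }\nu(S)\},$$
which Gaussian elimination evaluates in polynomial time.

> *Step 1.* **set** $S:=\emptyset$
>
> *Step 2.* **while** the query $H(S)$ returns a counterexample $\mathbf t$ **do** $S:=S\cup\{\mathbf t\}$
>
> *Step 3.* **return** $S$

FIGURE 1. The learning algorithm

**Theorem 4.** *The algorithm learns every relation $R\subseteq A^n$ preserved by $f$ with at most $N+1$ queries.*

**Proof.** Suppose $S\subseteq R$. A polynomial of degree less than $k$ is a linear function of $\nu(\mathbf t)$, so if it vanishes on $R$, it vanishes on $H(S)$. By Theorem 3, $H(S)\subseteq R$. The next counterexample therefore lies in $R\setminus H(S)$. Adding it keeps $S\subseteq R$ and raises the dimension of the span, which can happen at most $N$ times. ∎

By Section 2.3, $f$ preserves every target concept. This proves part 1 of Theorem 2.

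## 5. Negative Learnability Results

In this section $0$ and $1$ are names for two distinct elements of $A$, which may be chosen freely.

**Definition 3.** A *switch* is a relation of the form
$$E=\{(x,u,v)\in\{0,1\}\times\{a,b\}^2: x=1\text{ or }u=v\},$$
where $a\ne b$. The sets $\{0,1\}$ and $\{a,b\}$ may overlap.

The following colors are adapted from [9, 10]. An operation *absorbs* an ordered pair $(a,b)$ if it returns $a$ whenever one argument is $b$ and all the others are $a$.

**Definition 4.** A two-element set $\{a,b\}$ is *yellow* if each of $(a,b)$ and $(b,a)$ is absorbed by some member of $\mathcal C$. It is *blue* if, after identifying it with $\mathbb F_2$, every member of $\mathcal C$ acts on it as the sum of an odd number of its arguments, and some member acts as $x+y+z$. The basis is *colorable* if every two-element subset of $A$ is yellow or blue.

Part 2 of Theorem 2 follows at once from three results.

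**Theorem 5.** *If some switch is invariant, then contact networks reduce to $\exists_{\mathrm r}$-Form$(\Gamma)$.*

**Theorem 6.** *If no switch is invariant, then $\Gamma$ is colorable.*

**Theorem 7.** *If $\Gamma$ is colorable, then $\mathcal C$ contains a GMM operation.*

### 5.1. A switch simulates contact networks

**Proof.** (Theorem 5) Networks reduce to monotone networks by the usual doubling of variables. Replace each label $\neg y_i$ by a new variable $y_i'$, obtaining a network $M^+$, and form
$$\Big(M^+\wedge\bigwedge_i(y_i\vee y_i')\Big)\vee\bigvee_i(y_i\wedge y_i').\tag{1}$$
If $y'_i=\neg y_i$ for all $i$, this agrees with the original network. On every other input its value does not depend on that network.

Let $E$ be an invariant switch. Write its six tuples as the rows of a matrix. The columns $x,u,v$ are distinct variables of $I_6$. Take the conjunction of the constraints of $I_6$, and quantify every other variable existentially over its list. This gives a formula $\theta_0(x,u,v)\in\exists_{\mathrm r}$-Form$(\Gamma)$.

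Within $\{0,1\}\times\{a,b\}^2$, the formula $\theta_0$ defines the set of triples $(h(x),h(u),h(v))$ for $6$-ary $h\in\mathcal C$. This set is $E$, because $E$ is invariant and $\mathcal C$ contains the projections. Put $\theta(x,u,v)=\theta_0(x,u,v)\wedge\theta_0(x,v,u)$.

Membership queries may use values outside $\{0,1\}$, so we classify all $c\in A$. Call $c$ *bad* if $\theta(c,a,a)$ or $\theta(c,b,b)$ fails. Otherwise call it *open* if $\theta(c,a,b)$ holds, and *closed* if not. On $\{a,b\}$, the formula $\theta(c,u,v)$ says $u=v$ when $c$ is closed, and is always true when $c$ is open. The value $0$ is closed and $1$ is open.

Let $M$ be a monotone network on $y_1,\dots,y_n$ with terminals $\sigma,\tau$. Take a variable $w_p$ for each vertex $p$, and form
$$\bigwedge_{i\in[n]}\big(\theta(x_i,w_\sigma,w_\sigma)\wedge\theta(x_i,w_\tau,w_\tau)\big)\ \wedge\bigwedge_{\text{edges }pq\text{ labelled }y_i}\theta(x_i,w_p,w_q).\tag{2}$$
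Quantify existentially $w_\sigma$ over $\{a\}$, $w_\tau$ over $\{b\}$, and every other $w_p$ over $\{a,b\}$.

The resulting formula is false if some $x_i$ is bad. Otherwise it is true exactly when the edges with closed values do not connect $\sigma$ to $\tau$. So one membership query to $M$ answers any membership query to the formula. Encoding true by $0$ and false by $1$ gives the reduction, up to complementation. ∎

### 5.2. A basis without a switch is colorable

Fix $0,1\in A$. For ordered pairs of distinct elements, write $(a,b)\to(c,d)$ if some invariant ternary relation $T$ satisfies
$$(0,a,d)\notin T,\qquad (1,a,d),\ (0,b,d),\ (0,a,c)\in T.$$
The relation $\to$ is transitive. Indeed, if $T$ witnesses $(a,b)\to(c,d)$ and $T'$ witnesses $(c,d)\to(c',d')$, then
$$\exists(v\in\{c,d\})\ \big(T(x,u,v)\wedge T'(0,v,w)\big)$$
witnesses $(a,b)\to(c',d')$.

The next lemma is where we use the bound on the arities in $\Gamma$.

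**Lemma 1.** *If no member of $\mathcal C$ absorbs $(0,1)$, then $(a,b)\to(a,b)$ for some pair $(a,b)$.*

**Proof.** Consider a system with distinct distinguished variables: a *root* $u$ with list $\{a,b\}$, and $x_1,\dots,x_n$ with list $\{0,1\}$. Its other variables are *inner*. Number the *conditions*
$$u=a,\quad x_1=0,\quad\dots,\quad x_n=0$$
from $0$ to $n$. An *$i$-solution* is a solution meeting every condition except possibly the $i$th. The system is *critical*, of *type* $(a,b)$ and *order* $n$, if it has an $i$-solution for every $i$, but no solution meets all the conditions.

Call a type *$(\ell,r)$-large* if it has critical systems of unbounded order in which inner lists have size at most $\ell$ and constraints have arity at most $r$.

For $n\geq1$, the system $I_{n+1}$ with its unit vectors distinguished is critical of type $(0,1)$. The projections are the required $i$-solutions, and a solution meeting all conditions would absorb $(0,1)$. Since $\Gamma$ is finite, $(0,1)$ is $(|A|,r)$-large for some $r$.

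Let $\ell\ge1$ be least such that some type is $(\ell,r)$-large for some $r$. Fix this $r$, and say simply *large*. Let $K\ge1$ bound the orders of critical systems with these parameters whose types are not large.

We have $\ell\ge2$. For if all inner lists are singletons, just one assignment meets all conditions, and it violates some constraint. Changing any one distinguished variable turns it into a solution. So that constraint involves all $n+1$ distinguished variables, and $n<r$.

It suffices to show that every large type has an arrow to a large type. There are finitely many types, so this gives a cycle, and transitivity gives a loop. Suppose then that $(a,b)$ is large and has no arrow to a large type. We shall contradict the minimality of $\ell$.

Take a critical system of type $(a,b)$ with parameters $\ell,r$ and arbitrarily large order $n\ge2$. Delete values from inner lists for as long as the system stays critical. Afterwards, every value $c$ in the list of an inner variable $v$ is *forced* by some $i$, meaning that all $i$-solutions have $v=c$. Fix a $0$-solution $s$, so that $s(u)=b$. Call an inner variable $v$ *tied* if some solution has $u=a$ and $v=s(v)$.

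*Claim. For each tied $v$ there is a set $X_v\subseteq[n]$ of size at most $\ell K$ such that every solution with $u=a$ and $x_j=0$ for all $j\in X_v$ has $v=s(v)$.*

Put $d=s(v)$, and let $c\ne d$ be in the list of $v$. It is enough to exclude $v=c$ using $u=a$ and at most $K$ further conditions.

We first show that $(a,b)\to(c,d)$. The value $c$ is forced by some $i$, and $i\ne0$ because $s(v)=d$. Among the solutions with $u=a$ and $v=d$, choose $t$ for which
$$Z=\{j\in[n]\setminus\{i\}:t(x_j)=1\}$$
is minimal. The set $Z$ is nonempty, since otherwise $t$ would be an $i$-solution. Fix $j\in Z$. Take the solutions that have $x_h=0$ for all $h\notin Z\cup\{i\}$, and project them onto $(x_j,u,v)$. This invariant relation omits $(0,a,d)$ by the minimality of $Z$. It contains $(1,a,d)$, $(0,b,d)$ and $(0,a,c)$, which come from $t$, from $s$ and from any $i$-solution. So $(a,b)\to(c,d)$, and $(c,d)$ is not large.

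Next, $d$ is forced by some $i'$, so the conditions other than the $i'$th exclude $v=c$. Let $Y\subseteq\{0,\dots,n\}\setminus\{i'\}$ be a minimal set of conditions that excludes $v=c$. Cut the list of $v$ to $\{c,d\}$. If $0\in Y$, also cut the list of $u$ to $\{a\}$. Now make $v$ the root, keep the $x_j$ with $j\in Y\setminus\{0\}$ distinguished, and regard all other variables as inner.

This system is critical of type $(c,d)$. An old $i'$-solution serves as its $0$-solution, and the minimality of $Y$ supplies the other required solutions. Its inner lists have size at most $\ell$, since $\ell\ge2$. Hence $|Y\setminus\{0\}|\le K$, which proves the claim.

Return to the system of type $(a,b)$, and let $S$ be the set of its solutions with $u=a$. Build a new system on $x_1,\dots,x_n$ and the untied inner variables, as follows.

- Delete $s(v)$ from the list of each untied $v$.
- Replace each old constraint by a projection of $S$. Project onto the surviving variables of that constraint, together with all $x_j$, $j\in X_v$, for its tied variables $v$.

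The inner lists now have size at most $\ell-1$, and the arities are at most $r\ell K$. Every member of $S$ restricts to a solution of the new system. So for each $i\in[n]$ there is a solution with $x_j=0$ for all $j\ne i$.

Suppose that a new solution has $x_j=0$ for all $j$. Extend it by $u=a$ and by $v=s(v)$ for tied $v$. On the variables of each new constraint it agrees with some member of $S$. By the claim, the extension agrees with that member on all variables of the corresponding old constraint. The extension is thus an old solution meeting all conditions, which is impossible.

With $x_1$ as root, the new system is therefore critical of type $(0,1)$ and order $n-1$. As $n$ was arbitrarily large, $(0,1)$ is $(\ell-1,r\ell K)$-large. This contradicts the choice of $\ell$. ∎

**Lemma 2.** *Let $T\subseteq\{0,1\}\times\{a,b\}^2$ witness $(a,b)\to(a,b)$. If $T$ also contains $(1,a,a)$ and $(1,b,b)$, then the switch on these sets is invariant.*

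**Proof.** Let $h\in\mathcal C$ be $m$-ary, and let $\mathbf x\in\{0,1\}^m$ satisfy $h(\mathbf x)=0$. Let $\mathbf u,\mathbf v\in\{a,b\}^m$ differ only where $\mathbf x$ is $1$. We must show that $h(\mathbf u)=h(\mathbf v)$. By changing one entry at a time, we may assume that they differ in a single position, where $\mathbf u$ has $a$ and $\mathbf v$ has $b$.

All rows of $(\mathbf x,\mathbf u,\mathbf v)$ lie in $T$, so $(0,h(\mathbf u),h(\mathbf v))\in T$. If $h(\mathbf u)\ne h(\mathbf v)$, this triple must be $(0,b,a)$. Then all rows of $(\mathbf 0,\mathbf v,\mathbf u)$ lie in $T$ too. Applying $h$ gives $(0,a,b)\in T$, a contradiction. ∎

**Proof.** (Theorem 6) Take a two-element set that is not yellow. Name its elements $0,1$ so that no member of $\mathcal C$ absorbs $(0,1)$. We show that it is blue.

Lemma 1 gives a witness $T$ of some loop $(a,b)\to(a,b)$, which we intersect with $\{0,1\}\times\{a,b\}^2$. The order $\le$ on $\{0,1\}$ is not invariant, since otherwise Lemma 2 would apply to $\exists x'\,(x'\le x\wedge T(x',u,v))$.

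By Lemma 2 again, $T$ omits $(1,a,a)$ or $(1,b,b)$. Accordingly, $T(x,a,v)$ or $T(x,u,b)$ defines the graph of a bijection between $\{0,1\}$ and $\{a,b\}$. Use this invariant bijection to transfer the last two coordinates of $T$ to $\{0,1\}$, and exchange them in the second case. We obtain an invariant $U\subseteq\{0,1\}^3$ with
$$001\notin U,\qquad 000,\ 101,\ 011\in U.$$
Three more triples are excluded:

- $100\notin U$, or else $U(x,0,z)$ would define $z\le x$;
- $010\notin U$, or else $U(0,y,z)$ would define $z\le y$;
- $111\notin U$, or else $U(x,y,y)$ would now define $x\le y$.

So every triple of $U$ satisfies $x+y=z$ in $\mathbb F_2$.

Let $h\in\mathcal C$, and let $\mathbf x,\mathbf y$ be $0/1$ vectors with disjoint supports. The rows of $(\mathbf x,\mathbf y,\mathbf x+\mathbf y)$ lie in $U$, so $h(\mathbf x+\mathbf y)=h(\mathbf x)+h(\mathbf y)$. Thus $h$ acts on $\{0,1\}$ as the sum of some of its arguments. Their number is odd because $h(1,\dots,1)=1$. Since $\le$ is not invariant, some $h$ has at least three summands. Identifying variables in it gives $x+y+z$. ∎

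### 5.3. A colorable basis has a GMM polymorphism

This step parallels Theorem 9 of [10], from which we take the final cyclic sum. The standard star composition (see [7]) replaces the decomposability lemmas used there. A common affine operation also appears in [9].

**Proof.** (Theorem 7) For $g,h\in\mathcal C$, let $g*h=g(h(\mathbf x_1),\dots,h(\mathbf x_p))$, where the $\mathbf x_i$ are disjoint blocks of variables. By conservativity, $g*h$ absorbs every pair absorbed by $g$ or by $h$. So a single $f\in\mathcal C$ absorbs both orderings of every yellow set. After adding dummy variables, its arity $k$ is odd and at least $3$.

Next we find a ternary $g\in\mathcal C$ acting as $x+y+z$ on all blue sets. Start from a projection and treat the sets one at a time. If $g$ fails on the next set, it is a projection there, and after permuting variables it is the first projection. Let $h\in\mathcal C$ act as $x+y+z$ on that set. Then
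$$g\big(h(x,y,z),\,h(x,y,z),\,g(x,y,z)\big)$$
acts as $h$ on the new set and as $g$ on the earlier ones.

Iterating $g$ gives a $k$-ary $\pi\in\mathcal C$ that acts as $x_1+\dots+x_k$ on all blue sets. Put
$$F(x_1,\dots,x_k)=\pi\big(f(x_1,\dots,x_k),\,f(x_2,\dots,x_k,x_1),\,\dots,\,f(x_k,x_1,\dots,x_{k-1})\big).$$
If the arguments lie in a yellow set and all but one equal $y$, then every inner value is $y$, and so is $F$. Yellow sets are thus majority pairs of $F$. On a blue set, $f$ has an odd number of summands, so $F$ counts each $x_i$ an odd number of times. There $F=x_1+\dots+x_k$, and blue sets are minority pairs. ∎

This completes the proof of Theorem 2.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. System Sci.*, 50:336–355, 1995.

[3] K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143:165–174, 1975.

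[4] L. Barto. Finitely related algebras in congruence distributive varieties have near unanimity terms. *Canad. J. Math.*, 65:3–21, 2013.

[5] L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.*, 20:1439–1471, 2018.

[6] L. Barto and J. Bulín. Deciding absorption in relational structures. arXiv:1601.06450.

[7] L. Barto and A. Kazda. Deciding absorption. arXiv:1512.07009.

[8] M. Bodirsky and A. Moorhead. Conservative Maltsev constraint satisfaction problems. arXiv:2505.11395.

[9] A. Bulatov. Tractable conservative constraint satisfaction problems. In *LICS 2003*, pages 321–330.

[10] A. Bulatov, H. Chen, and V. Dalmau. Learnability of relatively quantified generalized formulas. In *ALT 2004*, LNAI 3244, pages 365–379. Theorem numbers refer to the manuscript with the appendix on negative results.

[11] A. Bulatov, H. Chen, and V. Dalmau. Learning intersection-closed classes with signatures. *Theoret. Comput. Sci.*, 382:209–220, 2007.

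[12] H. Chen and M. Valeriote. Learnability of solutions to conjunctive queries. *J. Mach. Learn. Res.*, 20(67):1–28, 2019.

[13] V. Dalmau. A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning*, 35:207–224, 1999.

[14] V. Dalmau and P. Jeavons. Learnability of quantified formulas. *Theoret. Comput. Sci.*, 306:485–511, 2003.

[15] Y. Ding, A. Jain, and I. Komargodski. Pseudorandom functions in NC¹ from LWE/LPN/CDH. arXiv:2608.25213.

[16] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 27:95–100, 1968.

[17] D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21:240–266, 1992.

[18] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.*, 39:3023–3037, 2010.

[19] B. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Trans. Comput. Theory*, 11(4), 2019.

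[20] K. Kearnes and Á. Szendrei. Clones of algebras with parallelogram terms. *Internat. J. Algebra Comput.*, 22(1), 2012.

[21] T. Schaefer. The complexity of satisfiability problems. In *STOC 1978*, pages 216–226.

[22] D. Zhuk. The existence of a near-unanimity function is decidable. *Algebra Universalis*, 71:31–54, 2014.

## 6. Appendix: The Cryptographic Assumption

This appendix justifies the remarks in Section 3. It is not used in the proof of Theorem 2.

Let $A=\{0,1,a,b\}$ have four elements, and let $\Gamma_0=\{E\}$ consist of the switch.

**Proposition 1.** *The basis $\Gamma_0$ has no conservative GMM polymorphism, and $\exists_{\mathrm r}$-Form$(\Gamma_0)$ reduces to contact networks. Hence the last sentence of Corollary 1, for all bases, implies* (N).

**Proof.** A chain of $n$ switches with its ends fixed to $a$ and $b$ defines $\mathrm{OR}_n=\{0,1\}^n\setminus\{\mathbf 0\}$. A $k$-ary operation with majority pair $\{0,1\}$ sends the unit vectors of $\mathrm{OR}_k$ to $\mathbf 0$. One with minority pair $\{0,1\}$ sends the tuples $10,11,\dots,11,01$ of $\mathrm{OR}_2$ to $00$. This proves the first assertion.

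For the second, take a formula in prenex form. We may assume that it is satisfiable. Call a variable a *control* if it occurs first in some atom, and a *node* if it occurs second or third. No variable is both. Give each bound control the value $1$ if its range allows, and $0$ otherwise. Form a graph on the nodes and two terminals $\sigma,\tau$, with the following edges.

- For each atom $E(x,u,v)$, an edge $uv$ is present when $x=0$.
- A bound node is joined to $\sigma$ if its range omits $b$, and to $\tau$ if its range omits $a$.
- A free node is joined to $\sigma$ when its value is $a$, and to $\tau$ when its value is $b$.
- An edge $\sigma\tau$ is present whenever a free control has value $a$ or $b$, or a free node has value $0$ or $1$.

The formula is false exactly when $\sigma$ and $\tau$ are connected. Encode $A$ bijectively by two bits. A test of a value then becomes two contacts in series, and a permanent edge becomes a literal and its negation in parallel. The network has linear size, and membership queries translate directly. ∎

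**Example 1.** The proof of Theorem 8 of [10] asserts the following for a finite basis containing the unary relations of size at most two. If no polymorphism acts on $\{0,1\}$ as a near-unanimity operation or as $x+y+z$, then $x\vee y\vee\neg z$ or $\neg x\vee\neg y\vee z$ is preserved by all polymorphisms.

This fails for $\Gamma_0$ with all unary relations added. The relations $\mathrm{OR}_n$ exclude both kinds of operation. Now let $g(x,y,z)$ be $x\vee(y\wedge z)$ on $\{0,1\}^3$ and $x$ elsewhere. It is conservative. It preserves $E$, because $g(x,y,z)=0$ implies $x=0$. Yet $g(000,101,011)=001$ and $g(100,010,010)=110$, so it preserves neither clause.

Where one of these clauses is invariant, the generic assumption does suffice. The conjunction $(x\vee u\vee\neg v)\wedge(x\vee v\vee\neg u)$ is a switch with $\{a,b\}=\{0,1\}$, and the other clause gives one after exchanging the names $0$ and $1$.

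**Proposition 2.** *If a switch with $\{a,b\}=\{0,1\}$ is invariant, then Boolean circuits reduce to $\exists_{\mathrm r}$-Form$(\Gamma)$. This class is then not predictable, provided that some public key system is secure against chosen ciphertext attack.*

**Proof.** By De Morgan's laws and (1), it suffices to treat monotone circuits with binary gates. Use the formula $\theta$ of Section 5.1, and simulate constants by variables quantified over singletons. Keep the first conjunction of (2), which rejects bad inputs.

Give each gate a variable $z$, quantified existentially over $\{0,1\}$, or over $\{1\}$ for the output gate. If the inputs of the gate have variables $p,q$, add
$$\theta(p,0,z)\wedge\theta(q,0,z)\quad\text{for an AND gate},$$
$$\exists(w\in\{0,1\})\,\big(\theta(p,0,w)\wedge\theta(q,w,z)\big)\quad\text{for an OR gate}.$$
Read open values as true. These constraints always allow $z=0$, and they allow $z=1$ exactly when $p,q$ make the gate true. By monotonicity, the formula holds exactly when no input is bad and the circuit accepts. This gives the reduction.

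The last assertion is the argument of Angluin and Kharitonov [2]. Run a predictor with the decryption circuit as its target. The public key supplies labelled examples, the decryption oracle answers membership queries, and the prediction decrypts the challenge. ∎

For $\Gamma_0$, Proposition 1 shows that one needs a hard function computable by small contact networks. Theorem 1 provides such functions. So do logarithmic-depth pseudorandom functions, which are now known under several further assumptions [15]. We do not know how to obtain them from an arbitrary public key system.
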